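# A logarithmic threshold for the column partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The column partition problem of Cai, Xu and Xu asks for a partition of the $d$ columns of a matrix into $r$ parts, each well approximated by the columns outside it. We determine, up to a constant factor, how many parts an efficient algorithm needs in order to compete with the best $r$-partition. For every rational matrix, a deterministic polynomial-time algorithm uses $O(r\log d)$ parts and attains a constant multiple of the optimal spectral error, plus an arbitrarily small additive term. Conversely, for each fixed $r\ge2$, no polynomial-time algorithm using $cr\ln d$ parts attains a factor $2^{\mathrm{poly}(d)}$, unless $\mathrm{NP}\subset\mathrm{DTIME}(N^{O(\log\log N)})$. Here $c>0$ is an absolute constant. For any constant number of parts, the same conclusion holds unless $\mathrm P=\mathrm{NP}$.

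## 1 Problem setup

### 1.1 The column partition problem

Write $[d]=\{1,\dots,d\}$. For $\mathbf A\in\mathbb R^{n\times d}$ and $S\subset[d]$, let $\mathbf A_S$ be the submatrix with columns in $S$, and put
$$\operatorname{res}(S):=\|\mathbf A-\mathbf A_{S^C}\mathbf A_{S^C}^{\dagger}\mathbf A\|_2 .$$
This is the error of reconstructing the columns in $S$ from the other columns.

**The column partition problem** [1]. Given $\mathbf A$ and an integer $r\ge2$, find a partition attaining
$$\mathrm{OPT}_r(\mathbf A):=\min_{S_1\sqcup\dots\sqcup S_r=[d]}\ \max_{i}\ \operatorname{res}(S_i).$$
Empty parts are allowed.

A good partition stores the columns at $r$ sites so that the loss of any one site does little harm. For $r=2$, it consists of two disjoint good solutions of the column subset selection problem (CSSP).

### 1.2 Historical background

- **Zero error.** We have $\operatorname{res}(S)=0$ exactly when $S$ is independent in the dual of the column matroid. Edmonds' matroid partition algorithm [3] therefore decides in polynomial time whether $\mathrm{OPT}_r(\mathbf A)=0$.
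- **Spectral bounds.** Cai, Xu and Xu [1, Theorem B] bound $\mathrm{OPT}_r$ by interlacing polynomials. They assume full column rank and $\beta\le(1-1/r)^2$, where $\beta$ is computed from the extreme singular values and the largest single-column error. Their result belongs to the theory of Kadison–Singer pavings [4, 5, 6], which now has polynomial-time versions [7, 8, 9].
- **Hardness.** The Frobenius CSSP is NP-complete [10]. With prescribed groups and quotas it admits no approximation factor, even if the quotas may be exceeded logarithmically [11]. Spielman and Zhang [12] proved hardness for Weaver's discrepancy problem, which concerns two parts.

The spectral bounds do not compare their output with the optimum of the given matrix, and Edmonds' algorithm says nothing once that optimum is positive. We ask what can be computed when a good $r$-partition is only known to exist.

## 2 Our contributions

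### 2.1 Our first result

**Theorem 1.** *Let $\mathbf A\in\mathbb Q^{n\times d}$ have any rank, let $r\ge 2$, and let $\varepsilon\in(0,1)$ and $\delta>0$ be rational. A deterministic algorithm, polynomial in the encoding length of these data, finds a partition of $[d]$ into at most $\varepsilon^{-2}r\ln d+1$ parts $S_i$ with*
$$\operatorname{res}(S_i)\le\frac{\mathrm{OPT}_r(\mathbf A)}{1-\varepsilon}+\delta .$$

### 2.2 Our second result

The main result is that the order $r\log d$ cannot be reduced, even at an exponential cost in the error.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix integers $r\ge2$ and $k\ge1$. For rational matrices $\mathbf A$ of full column rank $d$, with at most $3d$ rows and entries of $\mathrm{poly}(d)$ bits, consider distinguishing*
$$\mathrm{OPT}_r(\mathbf A)\le1\qquad\text{from}\qquad \mathrm{OPT}_s(\mathbf A)>2^{d^k}.$$

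*(i) For every fixed $s\ge r$, this problem is NP-hard.*

*(ii) For $s=\lfloor cr\ln d\rfloor$ and large $d$, it has no polynomial-time algorithm unless $\mathrm{NP}\subset\mathrm{DTIME}(N^{O(\log\log N)})$.*

The error of a given partition can be compared with a threshold in polynomial time. Thus Theorem 2 excludes algorithms that return $s$ parts with error at most $2^{d^k}\mathrm{OPT}_r$. Taking $s=r$ shows that the original problem has no such approximation unless $\mathrm P=\mathrm{NP}$. The inapproximability also holds for the Frobenius norm, which differs from the spectral norm by a factor of at most $\sqrt d$.

### 2.3 Comparison with matroid partition and paving

Let $\mathbf M(S)$ denote a principal submatrix, and let $\sigma_{\min}(\mathbf B)=\min_{\|\mathbf z\|=1}\|\mathbf B\mathbf z\|$. If $\mathbf A$ has full column rank and $\mathbf M=(\mathbf A^T\mathbf A)^{-1}$, the Schur complement formula gives, as in [2],
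$$\operatorname{res}(S)^{-2}=\lambda_{\min}(\mathbf M(S))\qquad(S\neq\emptyset). \tag{1}$$
Both theorems are proved through (1), and their proofs give the following.

**Corollary 3.** *Fix $r\ge2$ and $k\ge1$. Suppose that the $d$ columns of a rational matrix can be split into $r$ submatrices with $\sigma_{\min}\ge1$. One can find in polynomial time a splitting into at most $4r\ln d+1$ submatrices with $\sigma_{\min}\ge1/2$. Under the assumption of Theorem 2(ii), one cannot in general find in polynomial time a splitting into $\lfloor cr\ln d\rfloor$ submatrices with $\sigma_{\min}\ge2^{-d^k}$.*

So replacing linear independence by a lower singular value bound turns Edmonds' problem into one with the logarithmic threshold of set cover.

Two limitations should be noted. The constant $c$ is small, so only the order of the threshold is determined. Also, our hard instances are exponentially ill conditioned. For matrices of bounded condition number, paving theorems give constant-factor error with a number of parts independent of $d$.

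### 2.4 Overview of the proof

Theorem 1 combines restricted invertibility with the greedy covering argument.

For Theorem 2, we attach $h$ layers of columns, of sizes $2,4,\dots,2^h$, to each vertex of a hypergraph. All columns over an independent set are robustly independent. However, if a part contains substantial portions of many layers at every vertex of an edge, then its columns in large layers almost reproduce one of its columns in a small layer.

The number of layers needed for this grows with the logarithm of the degree. A single hypergraph therefore loses the sharp order, because small independence ratio forces large degree. We use a sequence of hypergraphs on one vertex set, with a common two-coloring in the satisfiable case. The $j$-th has degree $2^{O(j^2)}$ and, in the unsatisfiable case, independence ratio $2^{-\Omega(j)}$. Since $\sum_j j^22^{-\Omega(j)}<\infty$, each part then covers only $O(1)$ layers on average.

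Several ingredients have familiar origins. The layers are modeled on the Schreier family $\{S:|S|\le\min S\}$. Their columns imitate priority encoding [13] and additive secret sharing. The hypergraphs use Hadamard codes, in the tradition of PCP reductions to hypergraph coloring [14].

## 3 Proof of Theorem 1

The first lemma is a restricted invertibility estimate of the kind obtained by barrier methods [15, 16]. We include a short algorithmic proof.

**Lemma 1.** *Let $\mathbf M\succeq0$ and $\theta,\xi>0$ be rational. In polynomial time one can find a set $U$ with $\mathbf M(U)\succ\theta\mathbf I$ and*
$$|U|\ge\operatorname{Tr}\big[(\mathbf M-\theta\mathbf I)(\mathbf M+\xi\mathbf I)^{-1}\big].$$

*Proof.* Put $\zeta=\theta+\xi$. We maintain a set $U$ and a subset $R\subset U$ of undecided indices such that
$$\mathbf H:=\mathbf M(U)-\theta\mathbf I+\zeta\sum_{j\in R}\mathbf e_j\mathbf e_j^T\succ0 .$$
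Write $\mathbf G=\mathbf H^{-1}$ and $\Psi=|U|-\zeta\sum_{j\in R}\mathbf G_{jj}$. Initially $U=R$ contains all indices, and $\Psi$ is the trace in the statement.

Take $i\in R$, and set $p=\zeta\mathbf G_{ii}>0$ and $\sigma=\zeta^2\sum_{j\in R\setminus\{i\}}\mathbf G_{ij}^2$.

- If $\sigma\ge p(1-p)$, remove $i$ from both $U$ and $R$. The matrix $\mathbf H$ remains positive definite, and $\mathbf G_{jj}$ decreases by $\mathbf G_{ij}^2/\mathbf G_{ii}$. Hence $\Psi$ changes by $-1+p+\sigma/p\ge0$.
- Otherwise $p<1$. Remove $i$ from $R$ only. Then $\mathbf H-\zeta\mathbf e_i\mathbf e_i^T\succ0$, and by the Sherman–Morrison formula $\Psi$ changes by $p-\sigma/(1-p)>0$.

When $R=\emptyset$, we have $\mathbf M(U)\succ\theta\mathbf I$ and $|U|=\Psi$. ∎

**Lemma 2.** *Let $\mathbf M\succeq0$ have order $t$. Suppose that its indices split into $r$ sets $T_i$ with $\mathbf M(T_i)\succeq x\mathbf I$, where $x>0$. Put $\theta=(1-\varepsilon)^2x$ and $\xi=rx(1-\varepsilon)/\varepsilon$. Then*
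$$\operatorname{Tr}\big[(\mathbf M-\theta\mathbf I)(\mathbf M+\xi\mathbf I)^{-1}\big]\ge\varepsilon^2t/r .$$

*Proof.* Write $\mathbf M=\mathbf B^T\mathbf B$ and $f(\lambda)=\lambda/(\lambda+\xi)$. The function $\operatorname{Tr}f$ is concave on positive semidefinite matrices, and $f(0)=0$. Therefore
$$\operatorname{Tr}f(\mathbf M)=\operatorname{Tr}f\Big(\sum_i\mathbf B_{T_i}\mathbf B_{T_i}^T\Big)\ge\frac1r\sum_i\operatorname{Tr}f\big(r\mathbf B_{T_i}\mathbf B_{T_i}^T\big)\ge\frac tr f(rx)=\frac{\varepsilon t}{r}.$$
Now subtract $\theta\operatorname{Tr}(\mathbf M+\xi\mathbf I)^{-1}\le\theta t/\xi=\varepsilon(1-\varepsilon)t/r$. ∎

*Proof of Theorem 1.* First let $\mathbf A$ have full column rank, and put $\mathbf M=(\mathbf A^T\mathbf A)^{-1}$. For a rational guess $y>0$, take $x=y^{-2}$ and $\theta,\xi$ as in Lemma 2. Starting from $T=[d]$, apply Lemma 1 to $\mathbf M(T)$. If $|U|<\varepsilon^2|T|/r$, reject the guess. Otherwise make $U$ a part and continue with $T\setminus U$.

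If $y\ge\mathrm{OPT}_r$, an optimal partition restricts to a partition of every $T$ satisfying the hypothesis of Lemma 2. Such a guess is never rejected. An accepted guess produces at most $\varepsilon^{-2}r\ln d+1$ parts, since at most $d\exp(-j\varepsilon^2/r)$ indices remain after $j$ rounds. By (1), each part has error at most $y/(1-\varepsilon)$. Bisection finds an accepted $y\le\mathrm{OPT}_r+(1-\varepsilon)\delta/2$.

For general $\mathbf A$, apply this to $\mathbf A_\mu=\binom{\mathbf A}{\mu\mathbf I}$. From
$$\operatorname{res}(S)=\max_{\|\mathbf z\|=1}\min_{\mathbf w}\|\mathbf A_S\mathbf z+\mathbf A_{S^C}\mathbf w\|,$$
passing to $\mathbf A_\mu$ increases each error by an amount between $0$ and $\mu(1+L)$, where $L=\max_S\|\mathbf A_{S^C}^\dagger\mathbf A_S\|_2$. Standard determinant bounds show that $L$ is at most exponential in a polynomial of the input length. So a number $\mu>0$ with polynomially many bits achieves $\mu(1+L)\le(1-\varepsilon)\delta/2$. ∎

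## 4 Proof of Theorem 2

A *hypergraph with delays* consists of a vertex set $V$, a multiset of nonempty edges $E\subset V$, and integers $m(E)\ge1$ such that
$$\sum_{E\ni u}|E|\,2^{-m(E)}\le\tfrac12\qquad\text{for every }u\in V. \tag{2}$$
A set of vertices is *independent* if it contains no edge. A function $\omega:V\to\{0,\dots,h\}$ is *feasible* if every edge $E$ has a vertex $u$ with $\omega(u)<m(E)$. Let $W_h$ be the largest average value of a feasible function.

Define the index set and its weight by
$$X=\{(v,a,i):v\in V,\ a\in[h],\ i\in[2^a]\},\qquad \operatorname{wt}(S)=\sum_{(v,a,i)\in S}2^{-a}.$$
We say that $(v,a,i)$ lies *over* $v$, in *layer* $a$. Note that $\operatorname{wt}(X)=h|V|$.

**Lemma 3.** *Let $D=2^h$, and let $Q\ge\max\{|V|,(2D)^{2D+2}\}$ be an integer. From a hypergraph with delays one can construct an integer matrix $\mathbf B$, with columns indexed by $X$ and at most $2|X|$ rows, such that:*

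*(a) if $S$ consists of all indices over an independent set, then $\sigma_{\min}(\mathbf B_S)\ge2^{-h/2}$;*

*(b) if $\sigma_{\min}(\mathbf B_S)>|V|/Q$, then $\operatorname{wt}(S)\le(W_h+3)|V|$.*

*The entries have $O(4^h\log Q)$ bits. The time is polynomial in the size of the hypergraph, $D$ and $\log Q$.*

A 3SAT-5 formula has three distinct variables in each clause, and each variable occurs in exactly five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses [17]. Call the latter formulas *far from satisfiable*.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Given a 3SAT-5 formula with $N$ clauses and an integer $\ell\ge1$, one can construct a hypergraph with delays on $(8N)^\ell$ vertices, in time $N^{O(\ell)}2^{O(\ell^2)}$, such that:*

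*(a) if the formula is satisfiable, then $V$ splits into two independent sets;*

*(b) if it is far from satisfiable, then $W_h\le C_0$ for all $h\le2^{c_0\ell}$.*

### 4.1 Proof of Lemma 3

**Step 1: the columns.** A *task* is a pair $\tau=(x,E)$, where $x=(v,a,i)\in X$, $v\in E$, and the *level* $a+m(E)$ is at most $h-1$. The ambient space has an orthonormal basis consisting of a vector $\mathbf e_x$ for each $x\in X$, and a vector $\mathbf g_{\tau,u}$ for each task $\tau$ and each $u\in E\setminus\{v\}$.

Once the column $\mathbf b_x$ is defined, divide it into *shares*
$$\mathbf y_{\tau,u}=\mathbf g_{\tau,u}\quad(u\in E\setminus\{v\}),\qquad \mathbf y_{\tau,v}=\mathbf b_x-\sum_{u\in E\setminus\{v\}}\mathbf g_{\tau,u}.$$
Thus
$$\sum_{u\in E}\mathbf y_{\tau,u}=\mathbf b_x. \tag{3}$$

List the shares belonging to a vertex $u$ as $\mathbf y^u_1,\mathbf y^u_2,\dots$, so that their levels $\rho^u_1,\rho^u_2,\dots$ are nondecreasing. Let $P_u(\rho)$ count those of level at most $\rho$. By (2),
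$$P_u(\rho)\le\sum_{E\ni u}|E|\,2^{\rho-m(E)+1}\le2^\rho. \tag{4}$$
In particular, the ambient dimension is at most $|X|+|V|2^{h-1}\le2|X|$.

Define
$$\mathbf b_{(u,a,i)}=\mathbf e_{(u,a,i)}+\sum_{p=1}^{P_u(a-1)}Q^{\,4^a-4^{\rho^u_p}}\;i^{\,p-1}\;\mathbf y^u_p. \tag{5}$$
A share of level $\rho$ involves only columns in layers at most $\rho-1$, so (5) is a valid recursion on $a$.

We claim that
$$\|\mathbf b_{(u,a,i)}\|\le Q^{4^a},\qquad \|\mathbf y^u_p\|\le2Q^{4^{\rho^u_p-1}}. \tag{6}$$
The second bound follows from the first for lower layers, since $Q\ge|V|$. It bounds the norm of (5) by $1+2D^{D+1}Q^{4^a-3}\le Q^{4^a}$, which completes the induction. This also proves the assertions about bit size and time.

**Step 2: independent sets.** Let $I$ be independent, and let $S$ consist of the indices over $I$. For each task $\tau=(x,E)$ with $x\in S$, choose $u_\tau\in E\setminus I$. Define a linear map $\Phi$ into $\mathbb R^S$ by
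$$\Phi\mathbf e_x=\mathbf e_x\quad(x\in S),\qquad \Phi\mathbf g_{\tau,u_\tau}=\mathbf e_x\quad(\tau=(x,E),\ x\in S),$$
and let it vanish on all other basis vectors.

We show by induction on the layer that $\Phi\mathbf b_x=\mathbf e_x$ for $x\in S$. By (5), it suffices to show that $\Phi$ annihilates each share $\mathbf y_{\tau,u}$ with $u\in I$ that occurs there. Write $\tau=(x',E)$. If $x'$ does not lie over $u$, the share is $\mathbf g_{\tau,u}$, which is annihilated because no chosen vertex lies in $I$. If $x'$ lies over $u$, its image is $\Phi\mathbf b_{x'}-\mathbf e_{x'}=0$ by induction.

Hence $\Phi\mathbf B_S=\mathbf I$. The rows of $\Phi$ are zero-one vectors with disjoint supports. By (2), a vertex lies in at most $2^{h-1}$ edges of delay at most $h$. Each row therefore has at most $1+2^{h-1}\le2^h$ ones, and $\|\Phi\|_2\le2^{h/2}$. This proves (a).

**Step 3: recovering shares.** Suppose that $S$ contains at least $2^\rho$ indices over $u$ in one layer $a>\rho$. We claim that every share of $u$ of level at most $\rho$ is within distance $1/Q$ of the span of these columns.

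Put $P=P_u(\rho)$ and fix $p\le P$. By (4), we can choose $P$ of the indices, say $(u,a,i)$ for $i\in J$. Let $z_i$ be the coefficient of $t^{p-1}$ in $\prod_{i'\in J\setminus\{i\}}(t-i')/(i-i')$. Lagrange interpolation gives
$$\sum_{i\in J}z_i\,i^{\,p'-1}=\delta_{pp'}\quad(1\le p'\le P),\qquad |z_i|\le(2D)^D .$$

Let $\mathbf r_i$ be what remains of (5) after deleting the first $P$ terms of its sum. The remaining shares have level at least $\rho+1$, so (6) gives
$$\|\mathbf r_i\|\le1+2D^{D+1}Q^{4^a-3\cdot4^\rho}\le3D^{D+1}Q^{4^a-4^\rho-2}.$$
Since $\rho^u_p\le\rho$, it follows that
$$\Big\|Q^{4^{\rho^u_p}-4^a}\sum_{i\in J}z_i\mathbf b_{(u,a,i)}-\mathbf y^u_p\Big\|\le\frac{3D^{D+2}(2D)^D}{Q^2}\le\frac1Q .$$

**Step 4: bounding the weight.** Assume that $\sigma_{\min}(\mathbf B_S)>|V|/Q$. For a vertex $v$ with an index of $S$ over it, define:

- $\alpha(v)$, the lowest layer containing such an index;
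- $\rho(v)$, the largest integer $\rho\ge0$ for which some layer $a>\rho$ contains at least $2^\rho$ such indices.

Put $\omega(v)=\max\{\rho(v)-\alpha(v),0\}$, and put $\omega=0$ at all other vertices.

We claim that $\omega$ is feasible. Otherwise some edge $E$ has $\omega(u)\ge m(E)$ for all $u\in E$. Choose $v\in E$ minimizing $\alpha$, and choose $x\in S$ over $v$ in layer $\alpha(v)$. Then
$$\alpha(v)+m(E)\le\rho(u)\le h-1\qquad(u\in E).$$
So $(x,E)$ is a task, and Step 3 applies to each of its shares. By (3), $\mathbf b_x$ is within $|E|/Q$ of the span of the columns of $S$ in layers above $\alpha(v)$. This gives $\sigma_{\min}(\mathbf B_S)\le|V|/Q$, a contradiction.

Over $v$, the layers up to $\rho(v)+1$ contribute weight at most $\omega(v)+2$. Each higher layer contains fewer than $2^{\rho(v)+1}$ indices of $S$, so these layers contribute at most $1$ in total. Summing over $v$ proves (b). ∎

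### 4.2 Proof of Lemma 4

**Step 1: a two-prover game.** Let $\mathcal C$ be the set of clauses. The verifier chooses a uniform variable, and then two independent uniform clauses containing it. Each prover receives one clause and returns an assignment in $\mathbb F_2^3$ to its variables. The verifier accepts if both assignments satisfy their clauses and agree on the chosen variable.

Suppose that the provers fail with probability $\gamma$. Assign each variable according to the second prover's answer on a random clause containing it. By a union bound over the three variables of a clause, this violates at most a $3\gamma$ fraction of the clauses in expectation. Hence, if the formula is far from satisfiable, the game has value at most $1-\eta/3$.

Raz's theorem [18] states that the $j$-fold parallel repetition of a game of value below one has value exponentially small in $j$, at a rate depending only on the gap and the number of answers. In our case the repeated game therefore has value at most $2^{-4c_0j}$, for an absolute $c_0>0$.

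**Step 2: the hypergraph.** Let $V=(\mathcal C\times\mathbb F_2^3)^\ell$. For $j\in[\ell]$, write a vertex as $(C,\mathbf w,z)$, where $C\in\mathcal C^j$ and $\mathbf w\in\mathbb F_2^{3j}$ describe the first $j$ coordinates and $z$ describes the others. For nonempty $J\subset\mathbb F_2^{3j}$, put
$$L(J)=\{\mathbf f\in\mathbb F_2^{3j}:\langle\mathbf w,\mathbf f\rangle\text{ is constant for }\mathbf w\in J\}.$$

Take any $z$, any possible question pair $(C,C')$ of the $j$-fold game, and any nonempty $J,J'$ of size at most $3j+1$. If no answer pair in $L(J)\times L(J')$ is accepted on $(C,C')$, include
$$\{(C,\mathbf w,z):\mathbf w\in J\}\cup\{(C',\mathbf w,z):\mathbf w\in J'\} \tag{7}$$
as an edge of *order* $j$, with delay $34j^2$.

Each question has at most $15^j$ possible partners. The total size of the edges of order $j$ through a vertex is thus at most
$$2\cdot15^j\cdot2^{6j(3j+1)}\cdot(6j+2)\le2^{32j^2}.$$
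Since $\sum_{j\ge1}2^{-2j^2}<1/2$, condition (2) holds. Enumerating the edges takes the stated time.

**Step 3: satisfiable formulas.** Let $\phi$ be a satisfying assignment. Color the vertex $((C_t,\mathbf w_t))_{t\le\ell}$ by $\sum_t\langle\mathbf w_t,\phi|_{C_t}\rangle\in\mathbb F_2$. If (7) were monochromatic, then $\phi|_C\in L(J)$ and $\phi|_{C'}\in L(J')$. This answer pair is accepted, contrary to the definition of an edge. This proves (a).

**Step 4: formulas far from satisfiable.** Let $I\subset V$ have density $\kappa>0$ and contain no edge of order $j$. Fix $z$ so that $I$ has density at least $\kappa$ among the vertices ending in $z$. Put $I_C=\{\mathbf w:(C,\mathbf w,z)\in I\}$. The set $\Gamma$ of questions $C$ with $|I_C|\ge\frac\kappa2\,2^{3j}$ has density at least $\kappa/2$.

For $C\in\Gamma$, choose an affine basis $J_C\subset I_C$ of the affine hull of $I_C$. Then $|J_C|\le3j+1$ and
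$$1\le|L(J_C)|\le2^{3j}/|I_C|\le2/\kappa .$$
On a question $C\in\Gamma$, let each prover answer with an independent uniform element of $L(J_C)$.

The two questions have uniform marginals, and are independent and identically distributed given the chosen variables. By Cauchy–Schwarz, both lie in $\Gamma$ with probability at least $(\kappa/2)^2$. In that event the set (7) formed from $J_C,J_{C'}$ lies in $I$, so it is not an edge of order $j$. Some pair in $L(J_C)\times L(J_{C'})$ is therefore accepted. The provers win with probability at least $(\kappa/2)^4$, and Step 1 gives
$$\kappa\le2^{1-c_0j}. \tag{8}$$

If $\omega$ is feasible, then $\{\omega\ge34j^2\}$ contains no edge of order $j$. By (8), the average of $\omega$ is at most
$$34+\sum_{j=1}^{\ell-1}34(j+1)^2\,2^{1-c_0j}+h\,2^{1-c_0\ell}.$$
For $h\le2^{c_0\ell}$, this is bounded by an absolute constant. ∎

### 4.3 Completing the proof

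Take $h\le2^{c_0\ell}$ and apply Lemma 4. Put $q=\lfloor r/2\rfloor$ and $d=q|X|$. Apply Lemma 3 with
$$Q=\max\big\{(2D)^{2D+2},\ 2^{h+2}|V|\,2^{d^k}\big\}.$$
Using $q$ copies of $\mathbf B$, set
$$\widetilde{\mathbf B}=2^h\begin{pmatrix}\mathbf B\ \cdots\ \mathbf B\\ Q^{-1}\mathbf I_d\end{pmatrix},\qquad \mathbf A=\widetilde{\mathbf B}\big(\widetilde{\mathbf B}^T\widetilde{\mathbf B}\big)^{-1}.$$
The matrix $\mathbf A$ has full column rank and at most $3d$ rows. Since $D,|V|\le d$, its entries have $\mathrm{poly}(d)$ bits. By (1),
$$\operatorname{res}(S)=1/\sigma_{\min}(\widetilde{\mathbf B}_S).$$

Suppose that the formula is satisfiable. Split each copy of $X$ according to the two independent sets. This gives $2q\le r$ parts, and Lemma 3(a) shows that $\mathrm{OPT}_r(\mathbf A)\le1$.

Suppose that it is far from satisfiable, and consider a partition into $s$ parts of error at most $2^{d^k}$. Each nonempty part $S$ satisfies
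$$\sigma_{\min}\big((\mathbf B\cdots\mathbf B)_S\big)^2+Q^{-2}\ge\big(2^{-h-d^k}\big)^2\ge16|V|^2/Q^2 .$$
So $S$ contains at most one copy of each column of $\mathbf B$, and Lemma 3(b) bounds its weight by $(C_0+3)|V|$. The total weight of all copies is $qh|V|$. Hence
$$s\ge\frac{qh}{C_0+3}\ge\frac{rh}{3(C_0+3)}. \tag{9}$$

For (i), choose a constant $h$ for which (9) fails, and then a constant $\ell$ with $h\le2^{c_0\ell}$. The reduction takes polynomial time.

For (ii), put $h=\ell\lceil\log_2(8N)\rceil$, where $\ell$ is the least positive integer for which $h\le2^{c_0\ell}$. Then $\ell=O(\log\log N)$, and the reduction takes time $N^{O(\log\log N)}$. Moreover $|V|\le2^h$, so $d\le r4^h$ and $\ln d\le3h$ for large $N$. Thus (9) fails for $s\le cr\ln d$, where $c=1/(10(C_0+3))$. This proves Theorem 2. ∎

For Corollary 3, run the greedy procedure of Section 3 on the Gram matrix of the given columns, with $x=1$ and $\varepsilon=1/2$. The matrices $\widetilde{\mathbf B}$ give the hardness statement. ∎
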